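# A SHORT PROOF OF STRONG CONVERGENCE FOR A MONOTONE INCLUSION METHOD WITH ALTERNATING INERTIAL STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the strong convergence theorem of Okeke and Bello for their alternating inertial forward-backward method in a real Hilbert space. As in their theorem, one operator is monotone and Lipschitz continuous, the other is maximal monotone, and their sum is assumed to have a zero. A single inequality shows that, up to a summable error, each sufficiently late step either contracts the distance to the minimum-norm solution or ends near that solution. The proof needs no preliminary bound on the iterates, no separation of odd and even terms, and no lemma on real sequences. The parameters are subject to the original conditions, except that one condition on the inertia is dropped and the relaxation parameter may equal 2.

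2020 *Mathematics Subject Classification.* Primary 47H05, 47J22, 47J25, 65J15.

*Key words and phrases.* Monotone inclusion; minimum-norm solution; alternating inertia; projection and contraction method; strong convergence.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We consider the monotone inclusion problem

$$\text{find } x^*\in\mathcal H\quad\text{such that}\quad 0\in(\mathcal A+\mathcal B)x^*, \tag{1.1}$$

where $\mathcal A\colon\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous and $\mathcal B\colon\mathcal H\to2^{\mathcal H}$ is maximal monotone. We write $\Omega$ for its solution set and assume that $\Omega\ne\emptyset$.

### 1.1. Some related methods

The plain forward-backward iteration may fail when $\mathcal A$ is not cocoercive. Tseng [**14**] overcame this with a second forward step. Zhang and Wang [**16**] used instead a projection and contraction step of the kind developed for variational inequalities by He [**4**]. Tan and Cho [**13**] combined such a step with inertia, a linesearch and a vanishing pull towards the origin, and obtained strong convergence.

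Okeke and Bello [**11**] replaced the linesearch by an explicit stepsize rule and applied inertia only at every other step, an idea that goes back to Mu and Peng [**10**]. Their main theorem [**11**, Theorem 4.2] states that, under the parameter conditions discussed in Section 3, the iterates converge strongly to the element $p^*$ of $\Omega$ of least norm.

### 1.2. Some earlier convergence proofs

The difficulty with these methods is that $\|x_n-p^*\|$ need not decrease. The argument in [**11**] bounds the iterates, estimates odd and even terms separately, and distinguishes two cases according to the eventual monotonicity of the distances. It relies on two lemmas of Maingé [**7, 8**].

The shortest general route known to us packages the two cases into a lemma of Saejung and Yotkaew [**12**]. The proof closest to ours, by Khatibzadeh and Mohebbi [**6**, Theorem 2.3], takes this route for Halpern's iteration [**3**] without inertia. It still has to bound the iterates and examine every subsequence along which the distance asymptotically fails to decrease, and it leaves the passage to the whole sequence to that lemma. A recent finite-dimensional treatment by Barros, Guigues, Behling and Santos [**1**, Section 3.1] also introduces a lemma on real sequences with a subsequence hypothesis. This suggests a question.

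*Can the theorem of Okeke and Bello be proved directly, without first bounding the iterates and without any such lemma?*

We show that it can. If $z_n$ denotes the next iterate up to a summable error, then, in the notation of Section 3 and for large $n$,

$$\|z_n-p^*\|^2\le(1-\beta_n)\|w_n-p^*\|^2+\Big[\beta_n\big(\|p^*\|^2-\|z_n\|^2\big)-c\|w_n-v_n\|^2\Big].$$

When the bracket is nonpositive, the step contracts. When it is positive, $z_n$ is an approximate solution of norm less than $\|p^*\|$, and such a point must be close to $p^*$.

The ingredients are classical. The negative term coming from the anchor is also retained in [**6**, (2.4)]. Grouping the residual with the anchor term is a familiar device in work on split feasibility problems, and our closing induction is of the kind behind Xu's lemma [**15**]. The simplification comes from using the sign of the bracket. At the indices where contraction may fail, this sign gives boundedness, a vanishing residual and strong convergence all at once.

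## 2. Preliminaries

An operator $\mathcal M\colon\mathcal H\to2^{\mathcal H}$ is monotone if $\langle u-u',y-y'\rangle\ge0$ whenever $u\in\mathcal My$ and $u'\in\mathcal My'$. It is maximal monotone if it has no proper monotone extension. Besides Banach's contraction principle, the convergence proof uses only the following textbook facts (see [**2**]).

(i) If $\mathcal B$ is maximal monotone and $t>0$, then $(I+t\mathcal B)^{-1}$ is single-valued, defined on all of $\mathcal H$, and nonexpansive.

(ii) A nonempty closed convex subset of $\mathcal H$ has exactly one element of least norm.

(iii) Bounded sequences have weakly convergent subsequences, and the norm is weakly lower semicontinuous.

(iv) For $f,g,h\in\mathcal H$ and $\sigma+\theta+\beta=1$,

$$\begin{aligned}\|\sigma f+\theta g+\beta h\|^2={}&\sigma\|f\|^2+\theta\|g\|^2+\beta\|h\|^2\\&-\sigma\theta\|f-g\|^2-\sigma\beta\|f-h\|^2-\theta\beta\|g-h\|^2.\end{aligned}\tag{2.1}$$

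The next lemma joins two known arguments, one for Lipschitz perturbations of maximal monotone operators [**5**] and one from hybrid projection methods [**9**]. We prove it in full.

**Lemma 2.1.** *Let $\mathcal A$ and $\mathcal B$ be as in* (1.1), *with $\Omega\neq\emptyset$. Then $\Omega$ has a unique element $p^*$ of least norm. If*

$$u_k\in(\mathcal A+\mathcal B)y_k,\qquad u_k\to0,\qquad\limsup_{k\to\infty}\|y_k\|\le\|p^*\|,$$

*then $y_k\to p^*$ strongly.*

*Proof.* We first show that

$$\Omega=\{z\in\mathcal H:\ \langle u,y-z\rangle\ge0\ \text{ whenever } u\in(\mathcal A+\mathcal B)y\}.\tag{2.2}$$

The inclusion $\subset$ holds because $\mathcal A+\mathcal B$ is monotone. Conversely, let $z$ belong to the right-hand side, let $L>0$ be a Lipschitz constant of $\mathcal A$, and take $0<t<1/L$. The contraction $y\mapsto(I+t\mathcal B)^{-1}(z-t\mathcal Ay)$ has a fixed point $y$, which satisfies $(z-y)/t\in(\mathcal A+\mathcal B)y$. Hence $-\|z-y\|^2/t\ge0$, so $y=z$ and $z\in\Omega$. By (2.2), $\Omega$ is closed and convex, and (ii) gives $p^*$.

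Let $z$ be the weak limit of a subsequence of the bounded sequence $\{y_k\}$. Passing to the limit in $\langle u-u_k,y-y_k\rangle\ge0$, where $u\in(\mathcal A+\mathcal B)y$, we get $z\in\Omega$ from (2.2). Also $\|z\|\le\|p^*\|$ by (iii), so $z=p^*$. Thus $y_k\rightharpoonup p^*$, and

$$\limsup_{k\to\infty}\|y_k-p^*\|^2=\limsup_{k\to\infty}\|y_k\|^2-\|p^*\|^2\le0.\qquad\square$$

## 3. Main result

This section records the hypotheses and the method of [**11**].

**Assumptions 3.1.** *The space $\mathcal H$ is a real Hilbert space, and:*

(a) *$\mathcal A\colon\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous for some $L>0$, and $\mathcal B\colon\mathcal H\to2^{\mathcal H}$ is maximal monotone;*

(b) *$\Omega=(\mathcal A+\mathcal B)^{-1}(0)\ne\emptyset$.*

**Assumptions 3.2.** *We have $\gamma\in(0,2]$, and $\{\theta_n\},\{\beta_n\}\subset(0,1)$ satisfy:*

(a) $\liminf_{n\to\infty}\theta_n(1-\theta_n-\beta_n)>0$;

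(b) $\beta_n\to0$ *and* $\sum_n\beta_n=\infty$.

**Algorithm 3.3** ([**11**, Algorithm 3.3]).

*Initialization:* Take $\lambda_1>0$, $\mu\in(0,1)$, $\alpha\in[0,1)$ and $x_0,x_1\in\mathcal H$.

*Iterative Steps:* For $n\ge1$, pick $\alpha_n\in[0,\alpha]$ with

$$\alpha_n\|x_n-x_{n-1}\|\le n^{-2}.\tag{3.1}$$

*Step 1.* Put

$$w_n=\begin{cases}x_n,&n\text{ even},\\x_n+\alpha_n(x_n-x_{n-1}),&n\text{ odd},\end{cases}\tag{3.2}$$

$$y_n=(I+\lambda_n\mathcal B)^{-1}(w_n-\lambda_n\mathcal Aw_n),\tag{3.3}$$

$$\lambda_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu\|w_n-y_n\|}{\|\mathcal Aw_n-\mathcal Ay_n\|},\lambda_n\Big\},&\mathcal Aw_n\ne\mathcal Ay_n,\\\lambda_n,&\text{otherwise}.\end{cases}\tag{3.4}$$

*Step 2.* Put

$$d_n=w_n-y_n-\lambda_n(\mathcal Aw_n-\mathcal Ay_n),\qquad v_n=w_n-\gamma\eta_nd_n,$$

where $\eta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$ if $d_n\ne0$, and $\eta_n=0$ otherwise.

*Step 3.* Put

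$$x_{n+1}=(1-\theta_n-\beta_n)x_n+\theta_nv_n.\tag{3.5}$$

**Remark 3.4.** (a) In [**11**] it is also required that $\alpha_n/\beta_n\to0$ and $\gamma<2$. We use neither condition, so Theorem 4.2 below contains [**11**, Theorem 4.2].

(b) Step 2 is printed in [**11**] with $\mathcal By_n$, which is a set, in place of $\mathcal Ay_n$. This is a misprint: the formula above is the one used in Lemma 4.1 and Algorithm 5.4 of that paper.

(c) Condition (3.1), together with $\alpha_n\le\alpha$, restates the bound $\alpha_n\le\bar\alpha_n$ of [**11**]. The inertia enters our proof only through its consequence

$$\sum_{n=1}^\infty\delta_n<\infty,\qquad\text{where }\delta_n:=\|w_n-x_n\|.\tag{3.6}$$

## 4. Convergence analysis

We begin with the usual projection and contraction estimates (compare [**4, 11, 16**]). Throughout, $p^*$ is the element of $\Omega$ of least norm.

**Lemma 4.1.** *Under* Assumptions 3.1 *and* 3.2, *the vector $u_n:=d_n/\lambda_n$ belongs to $(\mathcal A+\mathcal B)y_n$. Moreover, there is a constant $C$ such that, for all large $n$,*

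$$\|v_n-p^*\|\le\|w_n-p^*\|\qquad\text{and}\qquad\|w_n-y_n\|+\|u_n\|\le C\|w_n-v_n\|.\tag{4.1}$$

*Proof.* By (3.3), $w_n-y_n-\lambda_n\mathcal Aw_n\in\lambda_n\mathcal By_n$. Adding $\lambda_n\mathcal Ay_n$ gives the first assertion.

By (3.4), $\{\lambda_n\}$ is nonincreasing with limit $\lambda\ge\min\{\lambda_1,\mu/L\}>0$. Fix $\kappa\in(\mu,1)$ and write $e_n=w_n-y_n$. For large $n$,

$$\|e_n-d_n\|=\lambda_n\|\mathcal Aw_n-\mathcal Ay_n\|\le\frac{\mu\lambda_n}{\lambda_{n+1}}\|e_n\|\le\kappa\|e_n\|.$$

Hence $\|d_n\|\le2\|e_n\|$ and $\langle e_n,d_n\rangle\ge(1-\kappa)\|e_n\|^2$. If $d_n=0$, then $y_n=w_n=v_n$ and (4.1) is trivial. Otherwise $\eta_n>0$ and

$$\|w_n-v_n\|=\gamma\frac{\langle e_n,d_n\rangle}{\|d_n\|}\ge\frac{\gamma(1-\kappa)}2\|e_n\|.$$

Since $\|u_n\|\le2\|e_n\|/\lambda$, this proves the second inequality in (4.1).

Finally, monotonicity gives $\langle d_n,y_n-p^*\rangle\ge0$, that is, $\langle d_n,w_n-p^*\rangle\ge\eta_n\|d_n\|^2$. Therefore

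$$\|v_n-p^*\|^2\le\|w_n-p^*\|^2-\gamma(2-\gamma)\eta_n^2\|d_n\|^2\le\|w_n-p^*\|^2.\qquad\square$$

**Theorem 4.2.** *Under* Assumptions 3.1 *and* 3.2, *every sequence $\{x_n\}$ produced by* Algorithm 3.3 *converges strongly to the point $p^*\in\Omega$ with*

$$\|p^*\|=\min\{\|z\|:z\in\Omega\}.$$

*The same holds if* (3.2) *is replaced by any choice of $w_n$ satisfying* (3.6).

*Proof.* Put $\sigma_n=1-\theta_n-\beta_n$. Choose $c>0$ and $n_0$ such that (4.1) holds and $\sigma_n\theta_n\ge c$ for all $n\ge n_0$. We consider only these $n$, so that $\sigma_n>0$. Define

$$z_n=\sigma_nw_n+\theta_nv_n,\qquad R_n=\beta_n\big(\|p^*\|^2-\|z_n\|^2\big)-c\|w_n-v_n\|^2.$$

*Claim 1.* We have

$$\|z_n-p^*\|^2\le(1-\beta_n)\|w_n-p^*\|^2+R_n.\tag{4.2}$$

The point $z_n$ is the convex combination of $w_n,v_n,0$ with weights $\sigma_n,\theta_n,\beta_n$. Applying (2.1) to $w_n-p^*$, $v_n-p^*$ and $-p^*$ gives

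$$\begin{aligned}\|z_n-p^*\|^2={}&\sigma_n\|w_n-p^*\|^2+\theta_n\|v_n-p^*\|^2+\beta_n\|p^*\|^2\\&-\sigma_n\theta_n\|w_n-v_n\|^2-\beta_n\big(\sigma_n\|w_n\|^2+\theta_n\|v_n\|^2\big).\end{aligned}$$

By (4.1), the first two terms add up to at most $(1-\beta_n)\|w_n-p^*\|^2$. By convexity of $\|\cdot\|^2$, the last parenthesis is at least $\|z_n\|^2$. Since $\sigma_n\theta_n\ge c$, (4.2) follows.

*Claim 2.* If the set $K=\{n\ge n_0:R_n>0\}$ is infinite, then $z_n\to p^*$ along $K$.

For $n\in K$, the definition of $R_n$ gives

$$\|z_n\|<\|p^*\|\qquad\text{and}\qquad c\|w_n-v_n\|^2<\beta_n\|p^*\|^2.$$

Take all limits along $K$. Then $w_n-v_n\to0$, so $w_n-y_n\to0$ and $u_n\to0$ by (4.1). Consequently,

$$z_n-(1-\beta_n)y_n=\sigma_n(w_n-y_n)+\theta_n(v_n-y_n)\to0.\tag{4.3}$$

As $\|z_n\|<\|p^*\|$ and $\beta_n\to0$, it follows that $\limsup\|y_n\|\le\|p^*\|$. Lemma 2.1 gives $y_n\to p^*$, and then (4.3) gives $z_n\to p^*$.

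*Claim 3.* The whole sequence $\{x_n\}$ converges strongly to $p^*$.

Let $\varepsilon>0$. By Claim 2 and (3.6), there is $N\ge n_0$ such that $\sum_{k\ge N}\delta_k\le\varepsilon$ and $\|z_n-p^*\|\le\varepsilon$ for all $n\in K$ with $n\ge N$. Using (4.2) for $n\notin K$, we obtain

$$\|z_n-p^*\|\le\max\big\{\varepsilon,\ \sqrt{1-\beta_n}\,\|w_n-p^*\|\big\}\qquad(n\ge N).$$

Since $\|w_n-x_n\|=\delta_n$ and $\|x_{n+1}-z_n\|=\sigma_n\delta_n\le\delta_n$, this gives

$$\|x_{n+1}-p^*\|\le\max\big\{\varepsilon,\ \sqrt{1-\beta_n}\,\|x_n-p^*\|\big\}+2\delta_n\qquad(n\ge N).$$

By induction on $n\ge N$,

$$\|x_n-p^*\|\le\varepsilon+\|x_N-p^*\|\prod_{k=N}^{n-1}\sqrt{1-\beta_k}+2\sum_{k=N}^{n-1}\delta_k.$$

The product tends to $0$ because $\sum_k\beta_k=\infty$. Hence $\limsup_n\|x_n-p^*\|\le3\varepsilon$, and $\varepsilon>0$ was arbitrary. $\square$

## 5. Applications

The two applications in [**11**, Section 5] now hold under the weaker Assumptions 3.2.

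### 5.1. Application to image restoration

Let $D$ be a real $k\times m$ matrix, $b\in\mathbb R^k$ and $\rho>0$. The convex function $F(x)=\frac12\|Dx-b\|^2+\rho\|x\|_1$ is continuous and coercive, so it has minimizers. They are the zeros of $\mathcal A+\mathcal B$, where $\mathcal Ax=D^{\mathsf T}(Dx-b)$ and $\mathcal B=\partial(\rho\|\cdot\|_1)$. Thus Assumptions 3.1 hold, and Theorem 4.2 gives the following.

**Corollary 5.1.** *For these operators and under* Assumptions 3.2, *the iterates of* Algorithm 3.3 *converge to the minimizer of $F$ of least Euclidean norm.*

### 5.2. Application to split feasibility

Let $T\colon\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $\mathcal C\subset\mathcal H_1$ and $\mathcal Q\subset\mathcal H_2$ be closed and convex. Suppose that $\Upsilon=\mathcal C\cap T^{-1}(\mathcal Q)$ is nonempty. Let $\mathcal B$ be the normal cone operator of $\mathcal C$, and let $\mathcal A=T^*(I-P_{\mathcal Q})T$, where $P_{\mathcal Q}$ is the metric projection.

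The operator $\mathcal A$ is the Lipschitz continuous gradient of the convex function $\frac12\operatorname{dist}(Tx,\mathcal Q)^2$. The zeros of $\mathcal A+\mathcal B$ are the minimizers of this function over $\mathcal C$, so $\Omega=\Upsilon$ and Theorem 4.2 applies.

**Corollary 5.2.** *For these operators, with $\Upsilon\ne\emptyset$ and under* Assumptions 3.2, *the iterates of* Algorithm 3.3 *converge strongly to the element of $\Upsilon$ of least norm.*

## 6. Conclusion

The theorem of Okeke and Bello has been derived from the sign of the remainder in the single inequality (4.2). The argument also shows that the condition $\alpha_n/\beta_n\to0$ is unnecessary and that $\gamma=2$ is admissible. Under Assumptions 3.1 and 3.2, the alternating inertial step may be replaced by any perturbation with $\sum_n\|w_n-x_n\|<\infty$.

## References

1. Barros P., Guigues V., Behling R. and Santos L.-R., *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451 (2026).

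2. Bauschke H. H. and Combettes P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

3. Halpern B., *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

4. He B., *A class of projection and contraction methods for monotone variational inequalities*, Appl. Math. Optim. **35** (1997), 69–76.

5. Brézis H., *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland Math. Studies 5, North-Holland, 1973.

6. Khatibzadeh H. and Mohebbi V., *On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications*, arXiv:1611.02979 (2016).

7. Maingé P.-E., *Approximation methods for common fixed points of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **325** (2007), 469–479.

8. Maingé P.-E., *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

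9. Martinez-Yanes C. and Xu H.-K., *Strong convergence of the CQ method for fixed point iteration processes*, Nonlinear Anal. **64** (2006), 2400–2411.

10. Mu Z. and Peng Y., *A note on the inertial proximal point method*, Stat. Optim. Inf. Comput. **3** (2015), 241–248.

11. Okeke C. C. and Bello A. U., *Strong convergence method for a monotone inclusion problem with alternating inertial steps*, Acta Math. Univ. Comenianae **92**(1) (2023), 65–90.

12. Saejung S. and Yotkaew P., *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. **75** (2012), 742–750.

13. Tan B. and Cho S. Y., *Strong convergence of inertial forward-backward methods for solving monotone inclusions*, Appl. Anal. **101**(15) (2022), 5386–5414.

14. Tseng P., *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

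15. Xu H.-K., *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) **66** (2002), 240–256.

16. Zhang C. and Wang Y., *Proximal algorithm for solving monotone variational inclusion*, Optimization **67** (2018), 1197–1209.
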